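# The Price of Serial-Dependence and Persistence Robustness in Predictive Regressions with Exogenous Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much power a test of predictability must give up in order to keep its level, in finite samples, for every path of strictly exogenous predictors and every strictly stationary error process. Power is measured under Gaussian white noise errors. For any design and any sample size, the smallest level at which a given slope can be detected is a simple functional of the sample variogram of the signal, up to universal constants in the level and the slope. For a mildly or nearly integrated first-order autoregressive predictor with i.i.d. innovations, finite fourth moments and any intercept, the maximin power envelope is derived in closed form along a range of vanishing significance levels. A test that estimates neither the persistence nor a long-run variance comes arbitrarily close to it. In this range the best possible p-value falls only like the inverse square of the slope.

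## 1. Introduction

A regression on a slowly moving predictor can produce a large t-ratio for two reasons. The predictor may matter, or the errors may contain a slow component that happens to line up with it. Neither the persistence of the predictor nor the dependence of the errors is known in practice, so one would like a test whose level depends on neither. How much power can such a test have?

The IVX method of Phillips and Magdalinos (2009) and Kostakis, Magdalinos and Stamatogiannis (2015) handles unknown persistence asymptotically, under short-memory shocks. Pitarakis (2025) dispenses with instruments and corrections by attaching Bernoulli weights to squared residuals. His chi-square limits rest mainly on stationary ergodic squared errors and a tight least squares score. With a fixed number of draws and a predictor root of $1-c/n^{\kappa}$, his tests detect slopes of order $n^{-(1+2\kappa)/4}$, and he finds that the cost of generality falls on weakly persistent predictors. Leung (2022) and Hamadou, Longla, Muia and Hasan (2026) also use external randomization to avoid long-run variances. All of these guarantees are asymptotic and limit the strength of the dependence.

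Without such limits, the usual autocorrelation robust tests can have size one (Preinerstorfer and Pötscher, 2016), although size can be controlled for many designs when the errors are Gaussian (Pötscher and Preinerstorfer, 2018). Harris (2020) and Yuan and Shou (2024) showed that comparing a statistic with its time-shifted versions gives a valid test under stationarity alone. To our knowledge, the best power attainable under stationarity alone has not been determined.

We determine it for strictly exogenous predictors, with power evaluated under i.i.d. $N(0,\sigma^2)$ errors. There are two main results.

The first holds for every design and sample size. Let $D_k^2$ be the centered sum of squares of the lag-$k$ differences of the signal. The smallest level at which the signal can be detected with probability one half, whatever the intercept, is
$$\frac1n\sum_{0\le k\le n/2}\exp(-D_k^2/\sigma^2),$$
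up to universal constants in the level and in the size of the signal (Proposition 3).

The second is exact. Take a first-order autoregressive predictor with memory length $\tau$, any intercept, and i.i.d. innovations with variance $\sigma_v^2$ and finite fourth moment. Let the level $\alpha$ satisfy $1/n\ll\alpha\ll\tau/\{n\log(en/\tau)\}$. For a nearly integrated predictor this only requires $\alpha\to0$ and $n\alpha\to\infty$. The maximin power against slopes of at least $\beta$ is then asymptotically
$$G(\alpha n^2\beta^2\sigma_v^2/\sigma^2),$$
for an explicit distribution function $G$ (Proposition 5). One test approaches this envelope without knowing any parameter.

We also show that, at a fixed level and without drift, robustness is asymptotically free for stationary and mildly integrated predictors, but not for nearly integrated ones (Proposition 7). Under finite-sample validity and exogeneity, the unavoidable cost therefore falls on the *most* persistent predictors.

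The proofs treat a valid test as a way of recovering the time origin of the data, and they borrow several ideas.

- The random offset in our test comes from the serial method of Besag and Clifford (1989).
- The count of pairwise comparisons follows Barber, Candès, Ramdas and Tibshirani (2021) and Guan (2024).
- The passage between tests and short lists of dates resembles Pratt (1961), and the use of pairwise alignment errors resembles Ziv and Zakai (1969).
- The limiting process is the change-point likelihood of Ibragimov and Has'minskii (1981). Its sojourn time is of the kind studied by Berman (1982).

Section 2 sets out the model and the tests. Section 3 treats their level and Section 4 the power bounds. Section 5 gives refinements and discusses endogeneity, and Section 6 concludes. All results are analytical and are proved in the appendix.

## 2. Modelling Environment and Test Statistics

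### 2.1. Modelling Environment

We test $H_0\colon\beta=0$ in
$$y_t=\mu+\beta^\top x_{t-1}+u_t,\qquad t=1,\dots,n. \tag{1}$$
Write $X_t=x_{t-1}$, and call $f_t=\beta^\top X_t$ the signal. A test is a function $\psi(y;X)$ with values in $[0,1]$. It has **level $\alpha$** if its rejection probability under $H_0$ is at most $\alpha$ for every $\mu$, every $X$, and all errors satisfying the following condition.

**Assumption A.** *Conditionally on $X$, the sequence $(u_t)$ is strictly stationary.*

Assumption A involves no moments, mixing or ergodicity, and it leaves the predictors unrestricted. The next assumptions are used only to evaluate power.

**Assumptions B.** ***(B1)*** *The $u_t$ are i.i.d. $N(0,\sigma^2)$ and independent of $X$.* ***(B2)*** *There is one predictor, and*
$$X_t=\phi_0+\rho X_{t-1}+v_t,\qquad t\ge1,\quad 0\le\rho\le1. \tag{2}$$
*The constants $\rho$, $\phi_0$ and $X_0$ may depend on $n$. The $v_t$ are i.i.d. from a fixed law with mean zero, variance $\sigma_v^2>0$ and finite fourth moment.*

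Under B2 we measure persistence by $\tau=\min\{n,1/(1-\rho)\}$. The stationary, mildly integrated and nearly integrated classes of Pitarakis (2025) correspond to $\tau\asymp n^\kappa$ with $\kappa=0$, $0<\kappa<1$ and $\kappa=1$.

### 2.2. Test Statistics

For an interval of dates $I$, let $y_I=(y_t)_{t\in I}$ and $X_{I-k}=(X_{t-k})_{t\in I}$. Let $s(I,k)$ be a function of these two arguments that measures how well the predictors, displaced by $k$ periods, fit the outcomes. Let $M$ denote centering, and put $\hat b=b/\|b\|$, with $\hat 0=0$. We use two measures:
$$s(I,k)=-\|M(y_I-f_{I-k})\|^2, \tag{3}$$
$$s(I,k)=y_I^\top\hat b,\qquad b=MX_{I-k}. \tag{4}$$
The first is tailored to a given signal $f$. The second, for a single predictor, ranks displacements by sample correlation. Call $k$ a **rival** on $I$ if $s(I,k)\ge s(I,0)$.

Fix integers $1\le h\le n$ and $0\le N<n$, and draw $J$ uniformly from $\{0,\dots,h-1\}$, independently of the data. Set
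$$\mathcal B=\{-J,\dots,h-1-J\},\qquad I_{\mathcal B}=\{h-J,\dots,n-J\},\qquad I_k=\{t:1\le t\le n,\ 1\le t-k\le n\}.$$
Define
$$R_1=\#\{k\in\mathcal B: k\text{ is a rival on }I_{\mathcal B}\},\qquad R_2=\#\{k\notin\mathcal B,\ |k|\le N: k\text{ is a rival on }I_k\}.$$
Displacements in the block $\mathcal B$ are ranked on a common stretch of data. The others are compared with the true alignment one at a time, on whatever data overlap.

Our first statistic uses (3) with $h=1$ and $N=\lfloor n/2\rfloor$, so it involves no randomization:
$$\hat p_f=\frac{1+2R_2}{N+1}. \tag{5}$$
The second uses (4) with $h=\lceil\epsilon n\rceil$ and $N=\lfloor(1-\epsilon)n\rfloor$, for a fixed $\epsilon\in(0,1/4]$:
$$\hat p_\epsilon=\frac1{N+1}\max\Big\{\frac{R_1}{1-\epsilon},\frac{2R_2}{\epsilon}\Big\}. \tag{6}$$
It is directed at $\beta>0$ and is invariant to the location and scale of both series. Each test rejects when its statistic is at most $\alpha$.

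## 3. Behaviour under the Null

**Proposition 1.** *Under $H_0$ and Assumption A, for any measure of fit and any $r_1,r_2\ge0$,*
$$P(R_1\le r_1,\ R_2\le r_2\mid X)\le\frac{r_1+2r_2}{N+1},\qquad P(R_1\le r_1\mid X)\le\frac{r_1}{h}.$$
*In particular, $\hat p_f$, $\hat p_\epsilon$ and $R_1/h$ are valid p-values in every sample size.*

The next result constrains every test.

**Proposition 2.** *If $\psi$ has level $\alpha$, then for every $X$, every $K\ge0$ and every $Y\in\mathbb R^{n+K}$,*
$$\sum_{k=0}^K\psi(Y_{k+1},\dots,Y_{k+n};X)\le\alpha(n+K). \tag{7}$$
*This remains true if $\psi$ keeps its level only for bounded, geometrically $\beta$-mixing errors.*

Slide a valid test along a slightly longer record. By (7) it can reject at only about $\alpha n$ positions. A test with good power must therefore locate the true alignment of $y$ and $X$ within a list of about $\alpha n$ dates. Persistence makes this hard, because a persistent predictor resembles its own lags.

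## 4. Power

### 4.1. Arbitrary Predictors

For a signal $f\in\mathbb R^n$, define the power envelope under B1 by
$$\Pi(\alpha,f)=\sup_{\psi\text{ of level }\alpha}\ \inf_\mu\ E\,\psi(\mu+f+u;X).$$
Let $\alpha^*(f)$ be the infimum of the levels at which $\Pi(\alpha,f)\ge1/2$. With $N=\lfloor n/2\rfloor$, put
$$D_k(f)^2=\min_{c}\sum_{t=1}^{n-k}(f_{t+k}-f_t-c)^2,\qquad H(f)=\frac1{N+1}\sum_{k=0}^{N}e^{-D_k(f)^2}.$$

**Proposition 3.** *Under B1, for every $n\ge2$, every $f\in\mathbb R^n$ and every $\alpha\in(0,1)$,*
$$1-\frac4\alpha H\Big(\frac f{3\sigma}\Big)\ \le\ \Pi(\alpha,f)\ \le\ \Big(\frac{27\,\alpha}{4H(3f/\sigma)}\Big)^{1/2}. \tag{8}$$
*The test based on $\hat p_f$ has power at least the left-hand side. Consequently,*
$$\frac1{27}H\Big(\frac{3f}\sigma\Big)\ \le\ \alpha^*(f)\ \le\ 8H\Big(\frac f{3\sigma}\Big). \tag{9}$$

The signal may combine any number of predictors, with any mixture of persistence, trends and breaks. With white noise errors known in advance, power depends only on $\|Mf\|$. Under Assumption A, that norm is replaced by the variogram.

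**Remark 1.** Three examples illustrate (9).

- A linear trend has $D_k=0$ for all $k$, so $H=1$ whatever its slope.
- A signal of period $q$ has $H\ge1/q$ whatever its size.
- A break of size $\beta$ at the midpoint of an even-length sample has $D_k^2=\beta^2k(n-2k)/(n-k)$. Hence $\alpha^*\asymp1/n+1/(1+n\beta^2/\sigma^2)$.

**Remark 2.** The bounds apply to any procedure, with $\alpha$ read as its actual size. A HAC, IVX or Bernoulli-weighted test that detects $f$ with probability one half for every $\mu$ has size at least $H(3f/\sigma)/27$ over bounded, geometrically mixing errors.

**Remark 3.** Suppose power is evaluated under stationary Gaussian errors whose covariance matrices have eigenvalues in $[\sigma_-^2,\sigma_+^2]$. The same proof gives (8) with $\sigma_+$ on the left and $\sigma_-$ on the right.

### 4.2. Autoregressive Predictors

Under B1 and B2, power is averaged over $X$ as well. For $\beta>0$, let $\Pi_n(\alpha,\beta)$ be the supremum, over tests of level $\alpha$, of the worst-case power over all intercepts and all slopes of at least $\beta$. Put
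$$\beta^*=\frac\sigma{\sigma_v}\left\{\sqrt{\frac{\log(1/\alpha)}{n\tau}}+\frac1{n\sqrt\alpha}\right\}. \tag{10}$$

**Proposition 4.** *Assume B1 and B2. For each $\eta\in(0,1)$ there are constants $c,C>0$, depending only on $\eta$, $\epsilon$ and the law of $v_t$, such that (a) and (b) hold whenever $C/n\le\alpha\le1/2$.*

*(a) If $\beta\ge C\beta^*$, the test based on $\hat p_\epsilon$ has power at least $1-\eta$, for all $\mu$, $\phi_0$ and $X_0$.*

*(b) If $\phi_0=X_0=0$ and $0<\beta\le c\beta^*$, every test of level $\alpha$ has power at most $\alpha+\eta$, at every $\mu$.*

*(c) If $\alpha$ is fixed, $\tau/n$ is bounded away from zero and $n\beta\to0$, then $\Pi_n(\alpha,\beta)\to\alpha$, for any $\phi_0$ and $X_0$.*

The first term of (10) is the usual detection boundary. At a fixed level, $\beta^*$ has the least squares order $n^{-(1+\kappa)/2}$, which is smaller than $n^{-(1+2\kappa)/4}$ by a factor $n^{1/4}$.

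The second term is the price of robustness. It does not depend on $\tau$, and it dominates once $\alpha$ falls below roughly $\tau/n$.

Part (c) concerns the intercept in (2). A nonzero $\phi_0$ lets least squares detect slopes of order $n^{-3/2}$ in the nearly integrated class. No robust test retains that gain in the maximin sense.

### 4.3. The Exact Envelope

Let $B$ be a two-sided standard Brownian motion, and let
$$\Lambda=\operatorname{Leb}\{s\in\mathbb R: B(s)\ge|s|/2\}.$$
Write $\varphi$ for the standard normal density, $\Phi$ for its distribution function, and $\bar\Phi=1-\Phi$. The appendix shows that $\Lambda$ has distribution function
$$G(\lambda)=1-2z(1+z^2)\varphi(z)-2(1-2z^2-z^4)\bar\Phi(z),\qquad z=\sqrt\lambda/2. \tag{11}$$

**Proposition 5.** *Assume B1 and B2, with arbitrary $\phi_0$ and $X_0$. Let $\alpha$ and $\beta>0$ depend on $n$, with*
$$n\alpha\to\infty,\qquad\frac{n\alpha}\tau\log\frac{en}\tau\to0,\qquad\frac{\alpha n^2\beta^2\sigma_v^2}{\sigma^2}\to\lambda\in(0,\infty). \tag{12}$$
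*Then*
$$\Pi_n(\alpha,\beta)\to G(\lambda).$$
*Moreover, at slope $\beta$,*
$$\frac{n^2\beta^2\sigma_v^2}{\sigma^2}\,\hat p_\epsilon\ \xrightarrow{d}\ \frac\Lambda{(1-\epsilon)^3}, \tag{13}$$
*and the worst-case power of the test based on $\hat p_\epsilon$ tends to $G((1-\epsilon)^3\lambda)$.*

The envelope does not depend on the root, the drift, the initial condition or the shape of the innovation law. Since $G(2.3)\approx0.5$ and $G(6.4)\approx0.8$, power of one half requires
$$\beta\approx\frac\sigma{n\sigma_v}\sqrt{\frac{2.3}\alpha}.$$
Within the range (12), doubling the slope divides the best attainable p-value by four. Under known white noise errors it would roughly raise the p-value to the fourth power.

The form of the limit has a simple explanation. Displacing the predictor by $k\ll\tau$ periods changes it by a moving sum of $|k|$ innovations. The log-likelihood of the displacement then behaves like $B(s)-|s|/2$, with $s=kn\beta^2\sigma_v^2/\sigma^2$. So $\Lambda$ is the rescaled number of false alignments that fit better than the true one.

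## 5. Refinements

### 5.1. Is the price due to conditioning on the predictors?

One might ask for less, namely validity on average over stationary predictors. The detection boundary in the range (12) then changes by at most a constant factor.

**Proposition 6.** *Assume B1, B2 and (12), except that $\rho<1$ and $X_0$ is drawn from the stationary distribution, independently of the shocks. Suppose that the unconditional null rejection probability of $\psi$ is at most $\alpha$ whenever $(X_t)$ and $(u_t)$ are independent stationary sequences. Then its worst-case power, over intercepts and slopes of at least $\beta$, is at most $G(27\lambda/4)+o(1)$.*

### 5.2. When is robustness free?

Consider a sequence of fixed, nonconstant scalar designs, and define
$$\xi=\frac{MX}{\|MX\|},\qquad r(k)=\sum_t\xi_t\xi_{t+|k|},\qquad\omega_n=\frac1n\sum_{|k|<n}r(k)^2.$$
Fix $\alpha<1/2$ and $\delta>0$, and let $\beta=\delta\sigma/\|MX\|$. If the errors are known to satisfy B1, the best power is $\Phi(\delta-z_\alpha)$, where $\bar\Phi(z_\alpha)=\alpha$.

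**Proposition 7.** *Assume B1.*

*(a) Suppose that $\omega_n\to0$, and that the sum of $\xi_t^2$ over the first and last $o(n)$ dates always tends to zero. Then $\Pi(\alpha,\beta X)\to\Phi(\delta-z_\alpha)$. The limit is attained by rejecting when $R_1\le\alpha h$, using (4) with $h=\lceil n\sqrt{\omega_n}\rceil$.*

*(b) If $\liminf\omega_n>0$, then $\limsup\Pi(\alpha,\beta X)<\Phi(\delta-z_\alpha)$.*

*(c) Under B2 with $\phi_0=X_0=0$, the conditions of (a) hold in probability if $\tau/n\to0$. If $\tau/n$ is bounded away from zero, then $\omega_n$ is bounded away from zero in probability.*

### 5.3. Endogeneity

Our tests require Assumption A, which excludes feedback from the errors to the predictors. The upper bounds on power apply all the more to tests that must also withstand such feedback.

Some restriction on endogeneity is unavoidable when dependence is unrestricted. If $(X_t,u_t)$ is jointly stationary, then $\beta^\top X_t+u_t$ is itself a stationary error, and every alternative belongs to the null.

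Observed controls $z_t$ can be accommodated when $h=1$. Before comparing fits on $I_k$, project $y$ off both $z_t$ and $z_{t-k}$. This removes the controls under $H_0$ and leaves the proof of Proposition 1 unchanged. When $\rho$ is known, the control $z_t=x_t-\rho x_{t-1}$ covers errors that equal a multiple of the current predictor shock plus a term satisfying Assumption A. We make no optimality claim for that case.

## 6. Conclusions

With exogenous predictors and nothing but stationarity assumed of the errors, evidence of predictability is evidence about how the two series are aligned in time. Under Gaussian white noise alternatives, the variogram of the signal measures that evidence for every design, up to universal constants. For persistent autoregressive predictors and the small levels in (12), the exact envelope is $G$, and a correlation-based test approaches it. The exact envelope at a fixed level in the nearly integrated class remains open, as does the sharp constant for levels within logarithmic factors of $\tau/n$ in the mildly integrated class.

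## Appendix: Proofs

We rescale so that $\sigma=\sigma_v=1$. Constants $c,C>0$ may change from line to line. They depend only on $\epsilon$, $\eta$ and the law of $v_t$.

**PROOF OF PROPOSITION 1.** Condition on $X$, and regard $y=\mu+u$ as a stationary sequence on $\mathbb Z$. At each position $i\in\mathbb Z$, compute $(R_1,R_2)$ from $(y_{i+1},\dots,y_{i+n})$ and $X$, using the offset $J_i=(i+J)\bmod h$. Each $J_i$ is uniform and independent of the data, so $(R_1,R_2)$ has the same law at every position.

The sets $\{i-J_i,\dots,i-J_i+h-1\}$ partition $\mathbb Z$ into blocks. All positions in the block starting at $i_0$ use the outcomes dated $i_0+h,\dots,i_0+n$. They rank the same $h$ numbers, one for each position. Hence at most $r_1$ of them have $R_1\le r_1$. Averaging over a long run of positions proves the second inequality.

Two positions in different blocks, at distance at most $N$, compare the same two numbers on the overlap of their windows. So at least one of them counts the other in $R_2$. Suppose that $R$ of the positions $0,\dots,N$ satisfy both $R_1\le r_1$ and $R_2\le r_2$. The number of pairs among them that lie in different blocks is at least $R(R-r_1)/2$ and at most $Rr_2$. Thus $R\le r_1+2r_2$, and taking expectations proves the first inequality. ∎

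**PROOF OF PROPOSITION 2.** Write copies of $Y$ one after another, inserting a zero between consecutive copies independently with probability $\eta$. The position within the current copy is a finite, irreducible, aperiodic Markov chain. Its stationary version gives a bounded, geometrically $\beta$-mixing sequence, whose mean can be absorbed in $\mu$. Each position within a copy has probability $1/(n+K+\eta)$. The left side of (7) is therefore at most $\alpha(n+K+\eta)$. Let $\eta\to0$. ∎

**PROOF OF PROPOSITION 3.** For the measure (3), $k$ is a rival on $I_k$ exactly when $u^\top g\ge\|g\|^2/2$, where $g=M(f_{I_k-k}-f_{I_k})$. Since $\|g\|=D_{|k|}$, this has probability at most $e^{-D_{|k|}^2/8}$. Hence $E\hat p_f\le4H(f/3)$, and Markov's inequality gives the left side of (8).

For the right side, let $\psi$ have level $\alpha$ and power at least $\pi>0$ at $\mu+f$ for every $\mu$. Fix $r\ge0$, and set
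$$\mathcal K=\{0\le k\le N:D_k\le r\},\qquad j=\max\mathcal K.$$
For $k\in\mathcal K$, write
$$f_{t+k}=f_t+c_k+w_t^k\quad(1\le t\le n-k),\qquad\|w^k\|\le r.$$
Extend $f$ to a vector $\zeta\in\mathbb R^{n+j}$ by putting $\zeta_t=f_t$ for $t\le n$ and $\zeta_t=f_{t-j}+c_j$ for $t>n$.

We compare the $k$th window of $\zeta$ with $f+c_k$. For $t\le n-k$ we have $\zeta_{t+k}-f_t-c_k=w_t^k$. For $n-k<t\le n$, put $t'=t-j$. Then $1\le t'\le n-j\le n-k$, because $k\le j\le n/2$. Therefore
$$\zeta_{t+k}-f_t-c_k=(f_{t'+k}-c_k)-(f_{t'+j}-c_j)=w_{t'}^k-w_{t'}^j.$$
So for every $k\in\mathcal K$, the $k$th window of $\zeta$ is within squared distance $r^2+4r^2=5r^2$ of $f+c_k$.

For two unit-covariance Gaussian laws $P$ and $Q$ with means at distance $d$, the Cauchy–Schwarz inequality gives $(E_Q\psi)^2\le e^{d^2}E_P\psi$. Applying (7) to $Y=\zeta+u$ and taking expectations now yields
$$|\mathcal K|\,\pi^2e^{-5r^2}\le\alpha(n+j)\le3\alpha(N+1).$$
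This holds for every $r$, so
$$H(3f)=\int_0^\infty\frac{\#\{k\le N:D_k\le r\}}{N+1}\,18re^{-9r^2}dr\le\frac{3\alpha}{\pi^2}\int_0^\infty18re^{-4r^2}dr=\frac{27\alpha}{4\pi^2}.$$
This proves (8), and (9) follows. ∎

The same argument with every $c_k=0$ bounds the power at each fixed $\mu$, provided that $D_k$ is computed without centering. We use this version below.

**Notation under B2.** Write $X_t=d_t+X_t^0$. Here $d_t=\phi_0+\rho d_{t-1}$ with $d_0=X_0$, and
$$X_t^0=\sum_{j\le t}\rho^{t-j}v_j,$$
where $v_j$ is set to zero outside $1,\dots,n$. The difference $d_{t+k}-\rho^kd_t$ does not depend on $t$. Also $E(X_t^0)^2\le\tau$ and $1-\rho\le1/\tau$. Put $k_*=1/(n\beta^2)$.

**Lemma 1.** *Let $I$ be an interval with $|I|\ge\epsilon n\ge6$, and let $k\ge3$ be such that $I$ and $I-k$ lie in $\{1,\dots,n\}$. Let $\Delta$ be the norm of the residual from regressing $X_I$ on a constant and $X_{I-k}$. For $\theta>0$,*
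$$Ee^{-\theta^2\Delta^2}\le\exp\big(-c\min\{\theta^2nk,\ \theta^2n\tau,\ \theta n,\ n\}\big).$$
*The same bound, without the term in $k$, holds with $\|MX_I\|$ in place of $\Delta$.*

*Proof.* Let $l=\lfloor\min\{k/3,\tau,\epsilon n/6,\max(1,1/\theta)\}\rfloor\ge1$. Cut at least $\epsilon n/(6l)$ disjoint cells of length $3l$ from $I$.

Since $3l\le k$, the values $X_{t-k}$ on a cell are known before the cell starts. Using only that past, choose a unit vector $w$ supported on the cell, constant on each third, and orthogonal to the constant and to $X_{I-k}$. Bessel's inequality gives $\Delta^2\ge\sum_{\text{cells}}(w^\top X_I)^2$.

Given the past, $w^\top X_I$ equals a known number plus $\sum_j\gamma_jv_j$. The sum runs over the cell, and $\gamma_j=\sum_{i\ge j}\rho^{i-j}w_i$. On one third of the cell, $w$ takes a value $w_*$ with $w_*^2\ge1/(3l)$. Let $q=\lceil l/2\rceil$. For each of the first $q$ dates $j$ of that third,
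$$|\gamma_j-\rho^q\gamma_{j+q}|=|w_*|\sum_{i=0}^{q-1}\rho^i\ge|w_*|\,l/4,$$
because $\rho^i\ge1-i/\tau\ge1/2$. The pairs $(j,j+q)$ are disjoint, so $\sum_j\gamma_j^2\ge l^2/192$.

The conditional fourth moment of $w^\top X_I$ is at most $C$ times its squared conditional second moment. By the Paley–Zygmund inequality, $(w^\top X_I)^2\ge l^2/384$ with conditional probability at least $c$. Conditioning cell by cell gives
$$Ee^{-\theta^2\Delta^2}\le\exp\big(-c\,(n/l)\min\{\theta^2l^2,1\}\big),$$
and the choice of $l$ gives the claim. For $\|MX_I\|$, omit the lagged regressor and the restriction $l\le k/3$. ∎

Taking $\theta^2=L/(n\tau)$ with $L\ge1$ and applying Markov's inequality gives
$$P(\|MX_I\|^2<n\tau/L)\le e\cdot\exp(-c\min\{\sqrt L,n\}). \tag{14}$$

**Lemma 2.** *For $\eta>0$ and $n\ge C$ there is an event $\mathcal E$, determined by $X$, with probability at least $1-\eta$ and the following property. For an integer $k_0\ge2$, let $W(k_0)$ be the number of rivals with $|k|>k_0$ counted in (6). Then*
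$$E[W(k_0)1_{\mathcal E}]\le C\big(k_*e^{-ck_0/k_*}+ne^{-c\tau/k_*}+ne^{-cn\beta}+ne^{-cn}\big).$$

*Proof.* Let $I$ be $I_{\mathcal B}$ or $I_k$, so that $|I|\ge\epsilon n$. Put $a=MX_I$ and $b=MX_{I-k}$. The displacement $k$ is a rival exactly when
$$u_I^\top(\hat b-\hat a)\ge\beta\|a\|(1-\hat a^\top\hat b). \tag{15}$$
For nonzero $a$ and $b$ we have $1-\hat a^\top\hat b=\|\hat b-\hat a\|^2/2$ and $\|a\|\,\|\hat b-\hat a\|\ge\operatorname{dist}(a,\mathbb Rb)$. Given $X$ and $J$, the probability of (15) is thus at most $\exp\{-\beta^2\operatorname{dist}(a,\mathbb Rb)^2/8\}$. This bound also holds when $a$ or $b$ is zero.

For $k>0$ the distance is the $\Delta$ of Lemma 1. For $k<0$ the roles of the two segments are reversed, and the distance is at least $\Delta\|a\|/\max\{\|a\|,\|b\|\}$, with $\Delta$ computed for the later segment.

Let $\mathcal E$ be the event that $\sum_{t=1}^n(X_t^0)^2\le Ln\tau$ and that the centered sums of squares of $X$ over $\{1,\dots,\lceil\epsilon n\rceil\}$ and $\{h,\dots,n-h+1\}$ are both at least $n\tau/L$. By (14) and Markov's inequality, $P(\mathcal E)\ge1-\eta$ for a large $L$.

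When $k<0$, the interval $I$ contains one of those two intervals. Also,
$$b-\rho^{|k|}a=M(X_{I-k}^0-\rho^{|k|}X_I^0).$$
Hence $\|b\|\le(1+2L)\|a\|$ on $\mathcal E$. Apply Lemma 1 with $\theta=c\beta$ and sum over $k$. ∎

For $\rho>0$, define $e_t(k)=\rho^kX_{t-k}^0-X_t^0$. Let $\Lambda_L$ be defined like $\Lambda$, but with $s$ restricted to $[-L,L]$.

**Lemma 3.** *Suppose that $k_*\to\infty$ and $k_*/\tau\to0$. Let $I$ be an interval within $[1-O(k_*),\,n+O(k_*)]$ with $|I|/n\to\gamma>0$, and let $e(k)=(e_t(k))_{t\in I}$. Let $g_k$ be vectors determined by $X$ such that, for each real $s$ and $k=\lfloor sk_*\rfloor$, $\|g_k-\beta e(k)\|\to0$ in probability. If $u$ is standard Gaussian on $I$ and independent of $X$, then*
$$k_*^{-1}\#\{|k|\le Lk_*:u^\top g_k\ge\|g_k\|^2/2\}\ \xrightarrow{d}\ \Lambda_{\gamma L}/\gamma.$$
*The same holds with strict inequality.*

*Proof.* Up to sign, $e_t(k)$ is a sum of the innovations dated between $t-k$ and $t$, with weights $1+o(1)$. For $k=\lfloor sk_*\rfloor$ and $k'=\lfloor s'k_*\rfloor$,
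$$E\,e_t(k)e_t(k')=k_*\{EB(s)B(s')+o(1)\},$$
except at $O(k_*)$ dates near the ends, where the mean is $O(k_*)$. These products are $O(k_*)$-dependent and have second moments $O(k_*^2)$. The variance of $\beta^2e(k)^\top e(k')$ is therefore $O(k_*/n)$, and
$$g_k^\top g_{k'}\to\gamma\,EB(s)B(s')\quad\text{in probability}.$$

It follows that the finite-dimensional laws of $u^\top g_k-\|g_k\|^2/2$ converge to those of $B(\gamma s)-\gamma|s|/2$. Up to $o(1)$, the $q$th moment of the normalized count is the integral over $[-L,L]^q$ of a joint exceedance probability. By bounded convergence it tends to the $q$th moment of $\Lambda_{\gamma L}/\gamma$. The variables are bounded, so they converge in distribution. ∎

**A family of alignments.** For $\rho>0$ and $K\ge0$, define
$$m_k(t)=\beta\rho^{-K}(d_t+\rho^kX_{t-k}^0),\qquad 1\le t\le n+K,\quad0\le k\le K. \tag{16}$$
Given $X$, let $Q_k$ be the law of $Y=m_k+u$ and let $q_k$ be its density. For a test $\psi$, write $\psi_k(Y)=\psi(Y_{k+1},\dots,Y_{k+n};X)$.

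On the dates $k+1,\dots,k+n$, the vector $m_k$ equals a nonrandom constant plus $\beta\rho^{k-K}X$, and $\beta\rho^{k-K}\ge\beta$. So the worst-case power $\pi$ of $\psi$ satisfies
$$\pi\le\frac1{K+1}\sum_{k=0}^KE\int\psi_kq_k, \tag{17}$$
where the expectation is over $X$.

**PROOF OF PROPOSITION 4.** (a) The test rejects if $R_1+R_2\le\epsilon\alpha n/4$. We have $R_1+R_2\le5+W(2)$ and $ne^{-cn\beta}\le Ck_*$. By Lemma 2, applied with $\eta/2$,
$$E[(R_1+R_2)1_{\mathcal E}]\le C(1+k_*+ne^{-c\tau/k_*}).$$
If $\beta\ge C_1\beta^*$, then $k_*\le\alpha n/C_1^2$ and $\tau/k_*\ge C_1^2\log(1/\alpha)$. When $C_1$ and $n\alpha$ are large enough, the bound is at most $\eta\epsilon\alpha n/8$. Markov's inequality completes the argument.

(b) We have $E(X_{t+k}-X_t)^2\le2\min(k,\tau)$. Compute $H$ without centering. By Markov's and Jensen's inequalities, for any given $k_0\le\lfloor n/2\rfloor$,
$$H(3\beta X)\ge\frac{k_0+1}{\lfloor n/2\rfloor+1}\exp\{-36\beta^2n\min(k_0,\tau)/\eta\}$$
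with probability at least $1-\eta/2$. If $\beta\le c\beta^*$, one of two cases holds.

- If $\beta\le2c\{\log(1/\alpha)/(n\tau)\}^{1/2}$, take $k_0=\lfloor n/2\rfloor$. For small $c$ this gives $H\ge\sqrt\alpha$.
- If $\beta\le2c/(n\sqrt\alpha)$, take $k_0=\lfloor\min(n/2,\eta k_*)\rfloor$. This gives $H\ge e^{-36}\min\{1,\eta\alpha/(4c^2)\}$.

In both cases the uncentered version of (8) bounds the conditional power by $\eta/2$, provided that $c$ is small and $\alpha\le\alpha_0(\eta)$. The overall power is then at most $\eta$.

For $\alpha>\alpha_0$ we have $\beta^*\le C/\sqrt{n\tau}$. The total variation distance from the null is at most $\beta E\|X\|\le\beta\sqrt{n\tau}$, which is below $\eta$ for small $c$.

(c) Take $K=Ln$ in (16), with $L$ a fixed integer. Then $\rho^{-K}$ is bounded, and each $m_k$ is within mean squared distance $O(n^2\beta^2)=o(1)$ of the common vector $\beta\rho^{-K}d$. Replacing every $Q_k$ by the Gaussian law with this mean changes (17) by $o(1)$. Then (7) gives $\pi\le\alpha(1+1/L)+o(1)$. Let $L\to\infty$. The constant test shows that $\Pi_n\ge\alpha$. ∎

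**PROOF OF PROPOSITION 5.** By (12), $k_*\sim n\alpha/\lambda\to\infty$, $n\beta\to\infty$, and $\tau/k_*\gg\log(en/\tau)$.

*Step 1: the upper bound.* Take $K=\lceil Lk_*\rceil$ and $r=\lceil\alpha(n+K)\rceil$, so that $r/k_*\to\lambda$. By (7), the numbers $\psi_k(Y)\in[0,1]$ sum to at most $r$. Thus $\sum_k\psi_kq_k$ is at most the sum of the $r$ largest $q_k$, and (17) gives
$$\pi\le\frac1{K+1}\sum_{k=0}^KE\,Q_k\big(\#\{j:q_j(Y)>q_k(Y)\}<r\big). \tag{18}$$
Under $Q_k$, we have $q_j>q_k$ exactly when $u^\top g>\|g\|^2/2$, where
$$g(t)=m_j(t)-m_k(t)=\beta\rho^{k-K}e_{t-k}(j-k).$$
Here $\rho^{k-K}\to1$ uniformly in $k$.

Fix $L'<L/2$, and count only those $j$ with $|j-k|\le L'k_*$. Lemma 3 applies with $\gamma=1$ along any sequence $k\in[L'k_*,K-L'k_*]$. Hence
$$\limsup\Pi_n\le2L'/L+P(\Lambda_{L'}\le\lambda).$$
Letting $L\to\infty$ and then $L'\to\infty$ gives $\limsup\Pi_n\le P(\Lambda\le\lambda)$.

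*Step 2: distant rivals.* The last three terms in Lemma 2 are $o(k_*)$. So $W(\lfloor Lk_*\rfloor)/k_*\to0$ in probability as $n\to\infty$ and then $L\to\infty$. For each $L$, the block $\mathcal B$ contains all $|k|\le Lk_*$ with probability tending to one. In particular, $R_2=o_p(k_*)$.

*Step 3: nearby rivals.* Condition on a value of $J$ for which $\mathcal B$ contains all $|k|\le Lk_*$, and let $I=I_{\mathcal B}$. Then $|I|/n\to1-\epsilon$. Take $k=\lfloor sk_*\rfloor$, and define $a$ and $b$ as in Lemma 2. With $e=e(k)$, we have $\rho^kb=a+Me$. By (15), $k$ is a rival exactly when
$$u_I^\top g_k\ge\|g_k\|^2/2,\qquad g_k=\beta\|a\|(\hat b-\hat a),$$
apart from the event that $a$ or $b$ vanishes, whose probability tends to zero by (14). We verify that $\|g_k-\beta e\|=o_p(1)$.

Write $e=Fv$ and $X_I^0=Av$. Then $\|F\|=O(k_*)$, $\|A\|\le\tau$, and the squared Frobenius norm of $A$ is at most $n\tau$. It follows that
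$$\|e-Me\|=O_p(k_*),\qquad e^\top Md_I=O_p(k_*\|Md_I\|).$$
The quadratic form $e^\top MX_I^0$ has mean $O(nk_*)$ and variance $O(k_*^2n\tau)$.

By (14), $\|a\|^{-1}=O_p((n\tau)^{-1/2})$. Also $\|Md_I\|\le\|a\|+O_p(\sqrt{n\tau})$. Combining these bounds,
$$\beta\|e-Me\|=o_p(1),\qquad\beta\,e^\top\hat a=O_p(\sqrt{k_*/\tau})=o_p(1),\qquad\beta\|a\|\xrightarrow{p}\infty.$$
Since $\beta\|e\|=O_p(1)$, expanding the normalization of $a+Me$ gives
$$\big\|\,\|a\|(\hat b-\hat a)-Me\,\big\|=O_p\big(|e^\top\hat a|+\|e\|^2/\|a\|\big)=o_p(1/\beta).$$

Lemma 3 therefore applies with $\gamma=1-\epsilon$. Together with Step 2, it gives $R_1/k_*\xrightarrow{d}\Lambda/(1-\epsilon)$. Substituting in (6) proves (13).

The event (15) does not involve $\mu$, and it shrinks as the slope increases. So the worst-case power is the power at $\beta$, which tends to $P(\Lambda\le(1-\epsilon)^3\lambda)$ because the law of $\Lambda$ is continuous (Step 4). Letting $\epsilon\to0$ gives the matching lower bound on $\Pi_n$.

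*Step 4: the law of $\Lambda$.* The variable $\Lambda$ is the sum of two independent copies of $\Lambda_+$, the time that $B(s)-s/2$ spends above zero for $s\ge0$. By the Feynman–Kac formula, $U(x)=E_xe^{-\theta\Lambda_+}$ is the bounded $C^1$ solution of
$$\tfrac12U''-\tfrac12U'=\theta1_{\{x>0\}}U,\qquad U(-\infty)=1.$$
Put $w=\sqrt{1+8\theta}$. Then $U(x)=1-C_1e^x$ for $x<0$ and $U(x)=C_2e^{-(w-1)x/2}$ for $x>0$. Matching at zero gives $U(0)=2/(1+w)$, so
$$Ee^{-\theta\Lambda}=\frac4{(1+w)^2}=\frac{1+4\theta-w}{8\theta^2}.$$
The Laplace transforms of $\bar\Phi(\sqrt\lambda/2)$ and $\varphi(\sqrt\lambda/2)/\sqrt\lambda$ are $(1-1/w)/(2\theta)$ and $2/w$. These and their derivatives in $\theta$ show that $\Lambda$ has density
$$(1+z^2)\bar\Phi(z)-z\varphi(z),\qquad z=\sqrt\lambda/2.$$
This is the derivative of (11), and $G(0)=0$. ∎

**PROOF OF PROPOSITION 6.** Let $n'=\lceil3n/2\rceil$. Write $Y_{[i]}$ for the window $(Y_{i+1},\dots,Y_{i+n})$, and define $X_{[i]}$ in the same way. Given $X\in\mathbb R^{n'}$ and $Y\in\mathbb R^{n'+K}$, repeat each periodically with independent uniform phases. This gives independent stationary sequences, so
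$$\sum_{i=0}^{n'-n}\sum_{k=0}^K\psi(Y_{[i+k]};X_{[i]})\le\alpha n'(n'+K).$$
Let $\psi_k$ be the average over $i$ of $\psi(Y_{[i+k]};X_{[i]})$. For $K=O(k_*)$, we obtain $\sum_k\psi_k\le(9/2+o(1))\alpha n$.

Construct (16) with $n'$ in place of $n$. The constant $d_{t+k}-\rho^kd_t$ does not depend on $X_0$, and every $X_{[i]}$ has the stationary law. So (17) still holds. Now repeat Step 1 of the previous proof. The time scale is $1/(n'\beta^2)$, and the list size divided by this scale tends to $(9/2)(3/2)\lambda=27\lambda/4$. ∎

**PROOF OF PROPOSITION 7.** (a) Since $1/n\le\omega_n\to0$, we have $h\to\infty$ and $h/n\to0$. For $k\in\mathcal B$, let $\hat b_k$ be the vector in (4) on $I_{\mathcal B}$. The condition on the end dates gives $\hat b_k^\top\hat b_j=r(k-j)+o(1)$, uniformly in $k$, $j$ and $J$. The fits are therefore $\delta r(k)+Z_k+o(1)$, where the $Z_k$ are standard normal with these correlations.

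We have $h^{-1}\sum_{|k|<h}r(k)^2\le\sqrt{\omega_n}\to0$. The covariance of indicators of two jointly normal variables is bounded by their absolute correlation. By Chebyshev's inequality, the empirical distribution of the fits converges to $\Phi$ in probability. Hence
$$R_1/h=\bar\Phi(\delta+Z_0)+o_p(1),$$
which gives the stated power. The level follows from Proposition 1. The Neyman–Pearson lemma, applied at the intercept for which the mean is $\delta\xi$, gives the matching upper bound.

(b) By Parseval's identity, some frequency $\nu$ satisfies $|\sum_t\xi_te^{i\nu t}|^2\ge n\omega_n$. Let $P_0$ be standard Gaussian white noise. Let $P_1$ be the stationary law obtained by adding $(Z\cos\nu t+Z'\sin\nu t)/\sqrt{2n}$, with independent standard normal $Z$ and $Z'$. The added covariance has rank at most two and trace $1/2$, so $E_0(dP_1/dP_0)^2\le4/3$.

Let $\psi^*=1\{\xi^\top y>z_\alpha\}$. Then $E_1\psi^*\ge\bar\Phi(z_\alpha/\sqrt{1+\omega_n/2})$, which stays above $\alpha$ by a fixed margin.

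For any $\psi$ of level $\alpha$, the power at mean $\delta\xi$ falls short of $\Phi(\delta-z_\alpha)$ by at least
$$e^{-\delta^2/2}E_0\big[\,|\psi-\psi^*|\,|e^{\delta\xi^\top y}-e^{\delta z_\alpha}|\,\big].$$
If the shortfall tended to zero along a subsequence, so would $E_0|\psi-\psi^*|$. By the Cauchy–Schwarz inequality, so would $E_1|\psi-\psi^*|$. This contradicts $E_1\psi\le\alpha$.

(c) By (14), $\|MX\|^{-2}=O_p(1/(n\tau))$. Suppose first that $\tau=o(n)$. Then $n\bar X^2=O_p(\tau^2)$, so $\xi$ is within $o_p(1)$ of $X/\|MX\|$. Sums of $X_t^2$ over $o(n)$ dates have expectation $o(n\tau)$. The quadratic form $\sum_tX_tX_{t+k}$ has mean at most $n\tau\rho^k$ and variance $O(n\tau^3)$. Hence $\omega_n=O_p(\tau/n)+o_p(1)$.

Suppose instead that $\tau\asymp n$. The quantity $2\|MX\|^2(1-r(k))$ equals $\sum_{t\le n-k}(X_{t+k}-X_t)^2$ plus the sums of $(X_t-\bar X)^2$ over the first $k$ and the last $k$ dates. Its expectation is $O(nk)$. So the average of $1-r(k)$ over $0\le k\le\theta n$ is $O_p(\theta)$. For small $\theta$, Jensen's inequality gives $\omega_n\ge\theta/4$ with probability arbitrarily close to one. ∎
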